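# JOINTLY LOG-CONCAVE LATENT VARIABLE MODELS: A MONTE CARLO COST NEARLY LINEAR IN 1/δ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stochastic FISTA and the averaged stochastic Proximal-Gradient algorithm use of order $\delta^{-2}$ Monte Carlo draws to minimize a convex, intractable negative log-likelihood to precision $\delta$. We lower this exponent to one for latent variable models whose complete likelihood is positive and jointly log-concave in the parameter and the latent variable. With $N$ independent observations, latent variables in $\mathbb R^k$, a convex penalty and a compact convex parameter set in $\mathbb R^d$, it suffices to use $dk^3(Nk+1/\delta)$ posterior draws, up to logarithmic factors. Each draw is followed by at most one scalar root search and one subgradient evaluation. Strong convexity, smoothness and bounds on the missing information are not required. We also prove three oracle lower bounds for small $\delta$. Methods that use only exact draws and the complete-data score need $\delta^{-2}$ draws. For $k$ of order $\log(d/\delta)$, and up to logarithmic factors, the order $d/\delta$ is optimal, and the cost returns to $\delta^{-2}$ if joint log-concavity is weakened to log-concavity of the observed likelihood.

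*Index Terms*— Computational Statistics, Latent variable models, Monte Carlo cost, Control variates, Prékopa's theorem, Optimal transport.

## 1. INTRODUCTION

Penalized Maximum Likelihood inference with latent variables leads to the problem

$$\operatorname{argmin}_{\theta\in\Theta}\big(f(\theta)+g(\theta)\big),\qquad f:=\frac1N\sum_{i=1}^N f_i,\qquad f_i(\theta):=-\log\int_{\mathbb R^k}e^{-W_i(\theta,x)}\,\mathrm dx. \tag{1}$$

We study it under two assumptions.

**A1** *The set $\Theta\subset\mathbb R^d$ is compact and convex with non-empty interior, and $g:\Theta\to\mathbb R$ is known, convex and continuous.*

**A2** *For some open convex set $O\supset\Theta$, each $W_i:O\times\mathbb R^k\to\mathbb R$ is jointly convex, and the integrals in (1) are finite on $O$.*

By Prékopa's theorem [3], $f$ is convex. Set $F:=f+g-\min_\Theta(f+g)$, and let $V\ge1$ be a known upper bound of $F$ on $\Theta$.

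The *Monte Carlo cost* of an algorithm is its number of calls to the model. A call is one of the following:

- a draw from a posterior distribution $\pi_{i,\theta}\propto e^{-W_i(\theta,\cdot)}$;
- an evaluation of $W_i$ and of a subgradient at one point;
- the solution of the scalar equation (4) below.

Fort, Risser, Atchadé and Moulines [1] asked whether Nesterov acceleration saves Monte Carlo draws. For smooth convex $f$, they found that Perturbed FISTA (P-FISTA) reaches $F\le\delta$ with $\delta^{-2}$ draws up to logarithmic factors. This is the same cost as the averaged Perturbed Proximal-Gradient algorithm (P-PG) of [2]. It leaves open whether the exponent 2 belongs to the problem or to the algorithms.

Our main result is that under A1–A2 the exponent is 1, whatever the conditioning of the model (Theorem 1). Theorem 3 shows that this exponent is optimal when $k$ may grow logarithmically. It also shows that no tuning of P-FISTA or P-PG with exact draws attains it, and that convexity of $f$ alone is not enough.

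## 2. MAXIMUM LIKELIHOOD IN LOG-CONCAVE LATENT VARIABLE MODELS

A first example is a mixed model whose random effects have a given log-concave law, say standard Gaussian:

$$W_i(\theta,x)=\sum_j\psi_{ij}\big(\langle a_{ij},\theta\rangle+\langle z_{ij},x\rangle\big)+\tfrac12|x|^2 .$$

Here $\psi_{ij}$ is the convex loss of a logistic, probit, Poisson or quantile regression. Unknown variance components are in general outside A2.

A second example is $W=L\operatorname{dist}(\cdot,K)$, for a convex body $K\subset\mathbb R^{d+k}$. As $L\to\infty$, $e^{-f(\theta)}$ decreases to the volume of the section of $K$ above $\theta$. Our bounds do not involve the slope $L$.

Drop the index $i$, and let $(G(x),\xi(x))\in\mathbb R^d\times\mathbb R^k$ be a measurable subgradient of $W$ at $(\theta,x)$. The algorithms of [1, 2] average $G$ over posterior draws, following Fisher's identity. The covariance of $G$ is the missing information, and it can be large where $f$ is flat. For instance,

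$$W(\theta,x)=\tfrac12(x-\theta)^2+\beta x\qquad\text{gives}\qquad f'=\beta,\quad \operatorname{Var}_{\pi_\theta}(G)=1. \tag{2}$$

In this example, however, $G+\xi=\beta$ identically. The centred variable $\xi$ removes all the noise.

This reflects a general fact: equality in Prékopa's theorem forces the posteriors to be translates of one another [4]. We turn a quantitative form of this fact into an estimator. Two difficulties have to be handled. When $W$ is steep, $G$ and $\xi$ are huge on a set that the draws almost never visit. Also, fitting control variates creates a bias, which does not average out over the $N$ observations.

## 3. A NEARLY OPTIMAL ALGORITHM

### 3.1. The gradient estimator

Fix $\theta\in\Theta$ and $\delta,\alpha\in(0,1/2]$. For a large universal constant $C_0$, set

$$\Lambda:=\Big\lceil C_0\log\frac{2Nk}{\alpha\delta}\Big\rceil,\qquad m:=\Big\lceil \Lambda^6k^3\Big(k+\frac1{N\delta}\Big)\Big\rceil. \tag{3}$$

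The following steps are run independently for each observation.

**Step 1: centring.** Let $c$ be the mean of $m$ draws from $\pi_\theta$.

**Step 2: stretching.** To produce a *stretched draw*, take independent $X\sim\pi_\theta$ and $E\sim\mathrm{Exp}(1)$. Return $c+\lambda(X-c)$, where $\lambda\ge1$ solves

$$W\big(\theta,c+\lambda(X-c)\big)+3k\log\lambda=W(\theta,X)+E. \tag{4}$$

Define

$$q(x):=\frac{3k+\langle\xi(x),x-c\rangle}{4k},\qquad \varphi(x):=\Big(\frac1{q(x)}-1,\ \frac{\xi(x)}{q(x)}\Big)\in\mathbb R^{k+1}.$$

**Step 3: selecting a batch.** A *batch* consists of $m$ independent stretched draws $x_1,\dots,x_m$. Let $\bar\varphi$ and $\Gamma$ be the empirical mean and covariance of $\varphi$ over a batch, both normalized by $1/m$. Generate a pilot batch, with covariance $\Gamma_0$, and then $\Lambda$ more batches. Accept each of these independently with probability $\min\{1,\det\Gamma/(4\det\Gamma_0)\}$, and keep the first accepted one.

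**Step 4: weighting.** On this batch, compute

$$\omega_j:=\frac1m\Big(1-\big\langle\Gamma^{-1}\bar\varphi,\ \varphi(x_j)-\bar\varphi\big\rangle\Big),\qquad H^{(i)}:=\sum_{j=1}^m\omega_j\frac{G(x_j)}{q(x_j)}. \tag{5}$$

If a step is undefined or no batch is accepted, set $H^{(i)}=0$. The estimator is $H:=N^{-1}\sum_iH^{(i)}$.

We will see that, with high probability over $c$, the left side of (4) is increasing in $\lambda$ and the root lies in $[1,e^{E/k}]$. Bisection therefore applies. We treat the root as exact.

### 3.2. The optimization scheme

Set $n_{\max}:=\lceil3d\log(5dV/\delta)\rceil$ and $K_1:=\Theta$. For $n=1,\dots,n_{\max}$, let $\theta_n$ be the centre of gravity of $K_n$. Compute the estimator $H_n$ at $\theta_n$, with $(\delta,\alpha)$ replaced by $\big(\delta/2,\ \alpha/((d+2)n_{\max})\big)$, and put

$$\ell_n(u):=\langle H_n,u-\theta_n\rangle+g(u)-g(\theta_n),\qquad K_{n+1}:=K_n\cap\{\ell_n<0\}.$$

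Stop early if $K_{n+1}$ has zero volume. The output is $\hat\theta:=\sum_na_n\theta_n$, where the probability vector $(a_n)$ maximizes $\min_\Theta\sum_na_n\ell_n$.

Throughout, $C$ denotes universal constants that may change from line to line.

**Theorem 1** *Assume A1–A2, and let $\delta,\alpha\in(0,1/2]$. Then $\mathbb P(F(\hat\theta)\le\delta)\ge1-\alpha$, and the Monte Carlo cost is at most*

$$M:=C\,d\,k^3\Big(Nk+\frac1\delta\Big)\log^8\frac{2dkNV}{\alpha\delta}.$$

The proof, in Section 5, rests on the following property of the estimator. It involves neither $|u-\theta|$ nor any regularity constant of the $W_i$.

**Theorem 2** *Assume A2. For all fixed $\theta,u\in\Theta$, the estimator of Section 3.1 at $\theta$ satisfies*

$$\mathbb P\big(f(u)\ge f(\theta)+\langle H,u-\theta\rangle-\delta\big)\ge1-\alpha.$$

### 3.3. Consequences and earlier work

*Statistical precision.* Taking $\delta=1/(2N)$ brings the unnormalized penalized log-likelihood within $1/2$ of its maximum. Theorem 1 then uses $dk^4$ draws per observation, up to logarithmic factors. A cost of order $\delta^{-2}$ is instead quadratic in $N$.

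*Biased draws.* Suppose that each draw, conditionally on the past, is within $\tau$ of its target in total variation. Coupling with the exact run, one draw at a time, shows that the failure probability increases by at most $M\tau$. So $\tau=\alpha/M$ is enough for a failure probability $2\alpha$. The exponent 1 is therefore preserved by any MCMC sampler whose running time is polylogarithmic in $1/\tau$, uniformly on $\Theta$. Hit-and-run has this dependence on $\tau$ for suitably rounded log-concave targets [5].

*Earlier rates.* To our knowledge, the previous general guarantees under A1–A2 with polynomial dependence on the dimensions are no better than $\delta^{-2}$; see [1, 2, 6]. The same exponent appears in the cost of computing one value of $f_i$ to precision $\delta$ by log-concave integration [7].

The error bounds for particle methods in [8, 9] assume that $W$ is strongly convex with a Lipschitz gradient; see also the geometric framework of [10]. The linear rates for exact EM in [11, 12] assume a log-Sobolev inequality or a bound on the missing information. These results depend on constants that A2 does not control. Adding a ridge penalty of size $\delta$ turns the strongly convex cost $1/(\mu\delta)$ back into $\delta^{-2}$. Rates $1/n$ without strong convexity were obtained in [13] for regression problems without latent variables.

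*Borrowed ideas.* Using $\xi$ as a control variate is the zero-variance principle of [14, 15], and translating latent variables is familiar from parameter expansion [16]. Radial representations of gradients are used for chance constraints [17]. Tilting by a determinant to remove regression bias comes from [18, 19]. Section 3.2 is the classical centre of gravity method with an accuracy certificate [20]. Combining monotone transport with Poincaré and trace inequalities follows [21, 22]. The new ingredients are the stretched estimator and the bound on its noise in Lemma 2.

We have not optimized the powers of $k$ or of the logarithm, and we make no claim of practical efficiency. Computing the centres of gravity requires no call to the model.

## 4. BEYOND THIS RATE: LOWER BOUNDS

Take $N=1$, $g=0$ and $\Theta=[-1,1]^d$. A randomized algorithm *solves* a class of models with $M$ calls if it never makes more than $M$ calls and achieves $F\le\delta$ with probability at least $3/4$ on each model of the class.

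A *line call* reveals $W(\cdot,x)$ and $\nabla W(\cdot,x)$ for all $x$ on a chosen line of $\mathbb R^k$. It is at least as informative as an evaluation or a solution of (4).

**Theorem 3** *Consider smooth models with $\max_\Theta F\le1$.*

*a) Let $d=k=1$ and $\delta\le1/4$. An algorithm that solves the class A2 using only exact draws and the functions $\theta\mapsto W(\theta,x)-W(0,x)$ needs $M\ge1/(16\delta^2)$.*

*For b) and c), allow draws and line calls, and assume $k\ge C\log(2d/\delta)$ and $\delta\le1/(Ck^6)$.*

*b) Solving the class A2 requires $M\ge d/(Ck^7\delta)$.*

*c) Let $d=1$. Solving the class of models for which $f$, all $W(\cdot,x)$ and all $W(\theta,\cdot)$ are convex requires $M\ge1/(Ck^7\delta^2)$.*

Part a) covers P-FISTA and P-PG with any step sizes, momentum and batch sizes. It also covers the smoothed gradient of [1, Section 4] and Monte Carlo EM. For $k$ of order $\log(d/\delta)$, part b) matches Theorem 1 up to logarithmic factors. Part c) shows that the cost found in [1] is essentially optimal under the convexity assumption made there. The sharp dependence on $k$ remains open.

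## 5. PROOFS

### 5.1. Tools

Set $\mathcal N(t):=\min(t,t^2)$ for $t\ge0$, and $\mathcal F(t):=t-\log(1+t)$ for $t>-1$. Then $\mathcal F(t)\ge\mathcal N(|t|)/4$. We use five known facts. In T1–T3, $\pi$ is a log-concave law on $\mathbb R^k$ with mean $\bar x$ and identity covariance.

**T1** [23, Lemma 5.5]. For each unit vector $e$, the density of $\langle e,x\rangle$ under $\pi$ is at most 1.

**T2** (Borell's lemma [24]). If a ball has mass at least $2/3$ under a log-concave law, its concentric dilate by $t\ge1$ has mass at least $1-2^{-t/2}$. For $p\ge1$ and unit $e$, $\mathbb E_\pi|\langle e,x-\bar x\rangle|^p\le(Cp)^p$ and $\mathbb E_\pi|x-\bar x|^p\le(Cp\sqrt k)^p$.

**T3** If $v$ is a $C^1$, $\pi$-integrable gradient field with $\mathbb E_\pi v=0$ and $\nabla v\succ-I$, then

$$\mathbb E_\pi\mathcal N(|v|/\sqrt k)\le C\,\mathbb E_\pi\operatorname{tr}\mathcal F(\nabla v).$$

This is [22, Lemma 8 of the arXiv version], combined with the lower bound $1/(C\sqrt k)$ on the Cheeger constant of $\pi$ [25].

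**T4** [26, Theorem 1]. Take two positive, locally Lipschitz probability densities on $\mathbb R^k$, and condition the second on an open ball $U$. The Brenier map from the first law to the second, which is the gradient of a convex function, is a $C^1$ diffeomorphism from $\mathbb R^k$ onto $U$. For $k=1$ this is elementary.

**T5** (Bernstein's inequality [27]). Let $Z_j$ be independent centred vectors in a Hilbert space, with $|Z_j|\le b$ and $\sum_j\mathbb E|Z_j|^2\le s^2$. Then $|\sum_jZ_j|\le C(s\sqrt\Lambda+b\Lambda)$ with probability at least $1-2e^{-\Lambda}$.

### 5.2. The stretched distribution

Consider one observation, and write $\pi=\pi_\theta=e^{-A}$, so that $\xi=\nabla A$ almost everywhere. The procedure commutes with invertible affine changes of $x$. We may therefore assume that $c=0$ and that $\pi$ has identity covariance. Call the centre *good* if $|\bar x|\le1/8$.

For polynomial vector fields $v$, integration by parts gives $\mathbb E_\pi\langle\xi,v\rangle=\mathbb E_\pi\operatorname{div}v$. In particular, for polynomials $\phi$,

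$$\mathbb E_\pi[q\phi]=\mathbb E_\pi\Big[\phi+\frac{\langle x,\nabla\phi\rangle}{4k}\Big]. \tag{6}$$

**Lemma 1** *Suppose that the centre is good.*

*a) $q\ge\frac14+\frac{|\xi|}{32k}$.*

*b) A stretched draw has law $\pi^*:=q\pi$.*

*c) Under $\pi^*$, $\varphi$ is centred and has an invertible covariance $\Sigma$, and $|\Sigma^{-1/2}\varphi|\le Ck$.*

*Proof.* a) If $z$ minimizes $A$, then $\mathbb E_\pi(A-\min A)\le\mathbb E_\pi\langle\xi,x-z\rangle=k$. Fix $x$ with $\xi=\xi(x)\ne0$, the case $\xi=0$ being trivial. Average the inequality $A(y)-A(x)\ge\langle\xi,y-x\rangle$ over $y\sim\pi$, conditioned on $\langle\xi,y\rangle$ exceeding its median. The left side averages to at most $2k$. The right side averages to

$$\langle\xi,\bar x-x\rangle+\mathbb E_{y\sim\pi}\big|\langle\xi,y\rangle-\text{median}\big|\ \ge\ \langle\xi,\bar x-x\rangle+|\xi|/4,$$

by T1. Hence $\langle\xi,x\rangle\ge|\xi|/8-2k$, which is a).

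b) Use polar coordinates $x=re$, and set $\Phi(r):=A(re)+3k\log r$. By a), $r\Phi'(r)=4kq(re)\ge k$ for almost every $r$. So $\Phi$ is an increasing bijection from $(0,\infty)$ to $\mathbb R$.

The triple $(e,r,s)$ with $s=\Phi(r)+E$ has density $r^{4k-1}e^{-s}\mathbb 1_{s>\Phi(r)}$, and the stretched radius is $r_*=\Phi^{-1}(s)$. Integrating out $r$ leaves $r_*^{4k}e^{-s}/(4k)$. Changing variables from $s$ to $r_*$ gives $r_*^{k-1}q(r_*e)e^{-A(r_*e)}$, as claimed.

c) Write $\mathbb E^*$ and $\|\cdot\|_*$ for the expectation and the $L^2$ norm under $\pi^*$. By (6) and T2, for even $p$ and unit $e$,

$$\mathbb E^*|x|^p\le(Cp\sqrt k)^p,\qquad \mathbb E^*\langle e,x\rangle^2\le2. \tag{7}$$

Let $h=a(1/q-1)+\langle v,\xi\rangle/q$, with $a\in\mathbb R$ and $v\in\mathbb R^k$. Integration by parts gives

$$\mathbb E^*[h\phi]=\mathbb E_\pi\Big\langle v-\frac{ax}{4k},\nabla\phi\Big\rangle.$$

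The choice $\phi=1$ shows that $h$ is centred. For $\phi=|x-\bar x|^2/2$ the right side is $-a/4$, so $|a|\le Ck\|h\|_*$ by (7). Linear functions $\phi$ then give $|v|\le C\|h\|_*$. Thus $\Sigma$ is invertible, and by a),

$$|h|\le3|a|+32k|v|\le Ck\|h\|_*.$$

Taking the supremum over $\|h\|_*=1$ proves c). ∎

### 5.3. The noise is controlled by the slack in convexity

The next lemma bounds the error of the tangent inequality, up to a control variate, by a variable $Y$. The same number $D$ controls the variance of $Y$ and its negative mean.

**Lemma 2** *Suppose that the centre is good. Let $u\in\Theta$, $\Lambda\ge C\log(2k)$ and $\varepsilon:=e^{-\Lambda}$. There exist $b\in\mathbb R^k$, $D\ge0$ and a function $Y$ such that*

$$\langle G,u-\theta\rangle+\langle\xi,b\rangle\le f(u)-f(\theta)+\varepsilon+qY \tag{8}$$

*with $\pi^*$-probability at least $1-\varepsilon$, and*

$$\mathbb E^*Y\le-D+\varepsilon(1+D),\qquad \mathbb E^*Y^2\le Ck^3\Lambda^2D(1+D),\qquad |Y|\le Ck^{3/2}\Lambda(1+D). \tag{9}$$

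*Proof.* **Transport.** Let $r_0$ be the smallest radius of a ball of $\pi_u$-mass at least $2/3$. By T2, a concentric open ball $U$ of radius $5\Lambda r_0$ has $\pi_u(U)\ge1-\varepsilon/2$. Let $\mathsf T$ be the map of T4 from $\pi$ to $\pi_u(\cdot\mid U)$, and define

$$b:=\mathbb E_\pi[\mathsf T(x)-x],\qquad w:=\mathsf T(x)-x-b,\qquad J:=\max\{\log\det\nabla\mathsf T,\,-2k\}.$$

The change of variables formula gives

$$W(u,\mathsf T(x))-W(\theta,x)=f(u)-f(\theta)+\log\det\nabla\mathsf T-\log\pi_u(U).$$

By joint convexity, the left side is at least $\langle G,u-\theta\rangle+\langle\xi,w+b\rangle$. So (8) holds everywhere with $Y$ replaced by

$$Y_0:=\frac{J-\langle\xi,w\rangle}{q}.$$

The map $\mathsf T$ is bounded and has nonnegative divergence, and $\xi\in L^1(\pi)$. Integration by parts with a cutoff and monotone convergence therefore give $\mathbb E_\pi\langle\xi,w\rangle=\mathbb E_\pi\operatorname{div}w<\infty$. Hence

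$$\mathbb E^*Y_0=-D,\qquad\text{where } D:=\mathbb E_\pi\Psi,\quad \Psi:=\operatorname{div}w-J.$$

**What $D$ controls.** Let $t_1,\dots,t_k>-1$ be the eigenvalues of $\nabla w$. Since $\mathcal F(t/2)\le\min\{\mathcal F(t),t+2\}$,

$$\Psi=\min\Big\{\sum_l\mathcal F(t_l),\ \sum_l(t_l+2)\Big\}\ge\sum_l\mathcal F(t_l/2)\ge\frac{\mathcal N(\|\nabla w\|_{\rm op})}{16}. \tag{10}$$

In particular $0\le D<\infty$. Applying T3 to $w/2$ gives

$$\mathbb E_\pi\mathcal N(|w|/\sqrt k)\le CD. \tag{11}$$

Where $J>-2k$, the arithmetic-geometric mean inequality gives

$$\Psi\ge k\big(e^{J/k}-1-J/k\big). \tag{12}$$

Where $J=-2k$, we have $\Psi\ge k$. Since $e^s-1-s\ge s^2/4$ for $s\ge-2$, in both cases

$$J^2\le4k\Psi. \tag{13}$$

**Size of $w$.** By (11) and $t\le1+\mathcal N(t)$,

$$\mathbb E_\pi|\mathsf T-\mathbb E_\pi\mathsf T|\le\mathbb E_\pi|w|+\sqrt k\le C\sqrt k(1+D).$$

By Markov's inequality, a ball whose radius is four times this bound has $\pi_u$-mass at least $\frac34\pi_u(U)\ge\frac23$. Thus $r_0\le C\sqrt k(1+D)$.

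By (7), there is $R=C\sqrt k\Lambda$ such that the ball $\mathcal B:=\{|x|<R\}$ has $\pi^*(\mathcal B^c)\le\varepsilon^4$. Since $|w|\le\operatorname{diam}U+|x|+1$, we can choose $\rho=C\sqrt k\Lambda(1+D)$, with $C\ge16$, so that

$$|w|\le\rho\ \text{ on }\mathcal B,\qquad |w|\le\rho+|x|\ \text{ on }\mathbb R^k.$$

**Truncation.** Set $Y:=\min\{Y_0,33k\rho\}\mathbb 1_{\mathcal B}$. Lemma 1a) gives $Y_0\ge-8k-32k|w|$, which proves the bound on $|Y|$ in (9). Together with the Cauchy–Schwarz inequality and (7), it also gives

$$\mathbb E^*Y\le-D+\mathbb E^*\big[(8k+32k|w|)\mathbb 1_{\mathcal B^c}\big]\le-D+Ck\rho\varepsilon^2\le-D+\varepsilon(1+D).$$

If $x\in\mathcal B$ and $Y\ne Y_0$, then $J/q>k\rho$. With $s:=J/k$, this implies $s>\rho/4$ and $q<s/\rho$. For $s\ge1$ we have $s\le Ce^{-s/2}(e^s-1-s)$. So by (12), this event has $\pi^*$-probability at most

$$\rho^{-1}\mathbb E_\pi[s\mathbb 1_{s>\rho/4}]\le Ce^{-\rho/8}D/\rho\le\varepsilon/2.$$

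As $\pi^*(\mathcal B^c)\le\varepsilon/2$, this proves (8).

**Second moment.** By Lemma 1a) and (13),

$$\mathbb E^*Y^2\le32kD+Ck^2\,\mathbb E_\pi[q|w|^2\mathbb 1_{\mathcal B}].$$

The vector field $x|w|^2e^{-A}$ has nonnegative flux out of $\mathcal B$. The divergence theorem therefore gives

$$\mathbb E_\pi[q|w|^2\mathbb 1_{\mathcal B}]\le\mathbb E_\pi\Big[\Big(|w|^2+\frac R{2k}|w|\,\|\nabla w\|_{\rm op}\Big)\mathbb 1_{\mathcal B}\Big].$$

On $\mathcal B$, since $|w|\le\rho$ and $\rho\ge\sqrt k$,

$$|w|^2\le\sqrt k\,\rho\,\mathcal N(|w|/\sqrt k),\qquad |w|\,\|\nabla w\|_{\rm op}\le|w|^2+\rho\,\mathcal N(\|\nabla w\|_{\rm op}).$$

Now (10), (11) and $R/k\le C\Lambda$ give

$$\mathbb E_\pi[q|w|^2\mathbb 1_{\mathcal B}]\le C\Lambda\sqrt k\,\rho D\le Ck\Lambda^2D(1+D).$$

This completes (9). ∎

### 5.4. Proof of Theorem 2

Let $\varepsilon=e^{-\Lambda}$. The constants $C$ in this proof do not depend on $C_0$, which is chosen last.

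By T2 and Bernstein's inequality for sub-exponential variables, applied to each coordinate, a centre fails to be good with probability at most $2ke^{-m/(Ck)}\le\varepsilon$. Condition on good centres, and consider first one observation.

The weights and the acceptance probabilities are invariant under invertible linear transformations of $\varphi$. By Lemma 1c), we may analyse them as if $\mathbb E^*\varphi\varphi^\top=I$ and $|\varphi|\le Ck$. Take $Y,D$ from Lemma 2, and set

$$\sigma^2:=\mathbb E^*Y^2,\qquad h:=Y-\mathbb E^*Y-\langle\mathbb E^*[Y\varphi],\varphi\rangle.$$

Then $h$ is orthogonal to $1$ and to $\varphi$. Moreover, $\|h\|_*\le\sigma$ and $\|h\|_\infty\le2\|Y\|_\infty+Ck\sigma$.

**Regular batches.** Bars denote batch averages. Put $\mathsf M:=\overline{\varphi\varphi^\top}$, so that $\Gamma=\mathsf M-\bar\varphi\bar\varphi^\top$. Let $\mathcal E$ be the event that (8) holds at all points of the batch and that

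$$k|\bar\varphi|+\|\mathsf M-I\|_{\rm HS}+|\operatorname{tr}(\mathsf M-I)|\le Ck^2\sqrt{\Lambda/m}, \tag{14}$$

$$|\bar h|+\frac{|\overline{\varphi h}|}k\le C\Big(\sigma\sqrt{\frac\Lambda m}+\frac{k^{3/2}\Lambda^2(1+D)}m\Big). \tag{15}$$

By Lemma 2 and T5, $\mathbb P(\mathcal E^c)\le Cm\varepsilon$. In (15), the term $k\sigma\Lambda/m$ has been absorbed using $m\ge k^2\Lambda$.

The right side of (14) is at most $C/\Lambda^2$. For large $C_0$, it follows that on $\mathcal E$,

$$\|\Gamma^{-1}\|_{\rm op}\le2,\qquad \tfrac12\le\det\Gamma\le2,\qquad \omega_j\ge0\ \text{ for all } j.$$

The determinant bound uses $|\log\det\Gamma|\le|\operatorname{tr}(\Gamma-I)|+\|\Gamma-I\|_{\rm HS}^2$.

The weights (5) satisfy $\sum_j\omega_j=1$ and $\sum_j\omega_j\varphi(x_j)=0$. Hence

$$\sum_j\frac{\omega_j}{q(x_j)}=1,\qquad \sum_j\frac{\omega_j\,\xi(x_j)}{q(x_j)}=0.$$

Multiply (8) by $\omega_j/q(x_j)\ge0$ and sum over $j$. The unknown vector $b$ disappears, and we get

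$$\langle H^{(i)},u-\theta\rangle-f_i(u)+f_i(\theta)\le\varepsilon+\mathbb E^*Y+Z,\qquad Z:=\sum_j\omega_jh(x_j). \tag{16}$$

On $\mathcal E$, (5) and (14) also give

$$|Z|\le2|\bar h|+|\overline{\varphi h}|/k. \tag{17}$$

**Removing the bias.** Condition on all $\Lambda+1$ batches lying in $\mathcal E$ and on some batch being accepted. The acceptance probability of a batch in $\mathcal E$ is then $\det\Gamma/(4\det\Gamma_0)\in[1/16,1]$. So the conditioning excludes an event of probability at most $C\Lambda m\varepsilon+(15/16)^\Lambda$.

The selected batch has law $\mathbb Q$, with density $\mathbb 1_{\mathcal E}\det\Gamma/\mathbb E[\mathbb 1_{\mathcal E}\det\Gamma]\le8$ with respect to the law of an unselected batch. By (17),

$$\mathbb E_{\mathbb Q}Z^2\le C\sigma^2/m. \tag{18}$$

The variable $Z$ is the intercept of the least squares regression of $h$ on $(1,\varphi)$. By Cramer's rule, on $\mathcal E$,

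$$Z\det\Gamma=\Delta:=\det\Big(\frac1m\sum_{j=1}^m\begin{pmatrix}1\\ \varphi(x_j)\end{pmatrix}\begin{pmatrix}h(x_j)\\ \varphi(x_j)\end{pmatrix}^{\!\top}\Big).$$

Expand this determinant multilinearly in its columns. Terms that use the same index $j$ twice vanish, since each summand has rank one. In every other term the columns are independent, and the first column has mean zero. Thus $\mathbb E\Delta=0$.

By the Cauchy–Binet and Cauchy–Schwarz inequalities, $\Delta^2$ is at most the product of the empirical Gram determinants of $(1,\varphi)$ and $(h,\varphi)$. Hence

$$|\Delta|\le\|h\|_\infty\det\mathsf M\le\|h\|_\infty e^{\operatorname{tr}(\mathsf M-I)}.$$

Hoeffding's lemma gives $\mathbb Ee^{2\operatorname{tr}(\mathsf M-I)}\le e^{Ck^4/m}\le C$. Since $\mathbb E[\Delta\mathbb 1_{\mathcal E}]=-\mathbb E[\Delta\mathbb 1_{\mathcal E^c}]$, we obtain, for large $C_0$,

$$|\mathbb E_{\mathbb Q}Z|\le C\|h\|_\infty\sqrt{m\varepsilon}\le Ck^{5/2}\Lambda(1+D)\sqrt{m\varepsilon}\le\frac{\delta(1+D)}{20}. \tag{19}$$

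**Summing over the observations.** Under the conditioning above, the variables $Z_1,\dots,Z_N$ are independent. Put

$$S:=\sum_iD_i,\qquad \eta:=\frac{k^3\Lambda^5}m\le\frac{\min\{1,N\delta\}}\Lambda.$$

By (9), $\sum_i\sigma_i^2\le Ck^3\Lambda^2S(1+S)$. Apply T5, with variances bounded by (18) and ranges bounded by (15) and (17). With probability at least $1-2\varepsilon$,

$$\sum_i(Z_i-\mathbb E_{\mathbb Q}Z_i)\le C\sqrt{\eta S(1+S)}+C\eta(1+S)\le\frac S2+C\eta.$$

Combining this with (9), (16) and (19) gives, for large $C_0$,

$$N\big(\langle H,u-\theta\rangle-f(u)+f(\theta)\big)\le N\varepsilon-S+\frac\delta{10}(N+S)+\frac S2+C\eta\le N\delta.$$

The total probability of the excluded events is at most $CN\Lambda m\varepsilon+N(15/16)^\Lambda$. By (3), this is at most $\alpha$ for large $C_0$. ∎

### 5.5. Proof of Theorem 1

Let $\theta_\star$ minimize $F$, and let $\mathsf S\subset\Theta$ be a simplex of maximal volume. By maximality, all barycentric coordinates of points of $\Theta$ are at most 1. So $\Theta$ lies in a translate of $-d\,\mathsf S$, and $\operatorname{vol}\mathsf S\ge d^{-d}\operatorname{vol}\Theta$.

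Apply Theorem 2 conditionally on the past, with $u$ equal to $\theta_\star$ or to a vertex of $\mathsf S$. With probability at least $1-\alpha$, for all $n$ and all these $u$,

$$\ell_n(u)\le F(u)-F(\theta_n)+\delta/2. \tag{20}$$

Work on this event. By convexity, $\ell_n\le2V$ on $\mathsf S$.

The convex set $K_{n+1}$ does not contain $\theta_n$. So Grünbaum's inequality [28] gives $\operatorname{vol}K_{n+1}\le(1-1/e)\operatorname{vol}K_n$.

Suppose that some $u_0\in\Theta$ has $\max_n\ell_n(u_0)<-\delta/2$. With $t=\delta/(5V)$, every $\ell_n$ is then negative on $(1-t)u_0+t\mathsf S$. This set has volume at least $(t/d)^d\operatorname{vol}\Theta$. That excludes an early stop and contradicts the choice of $n_{\max}$.

By the minimax theorem, it follows that $\min_\Theta\sum_na_n\ell_n=\min_\Theta\max_n\ell_n\ge-\delta/2$. Using (20) at $\theta_\star$,

$$F(\hat\theta)\le\sum_na_nF(\theta_n)\le\frac\delta2-\sum_na_n\ell_n(\theta_\star)\le\delta.$$

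Each iteration makes at most $CN\Lambda m$ calls, which gives the stated cost. ∎

### 5.6. Proof of Theorem 3

**Part a).** Use (2) with $\beta=\pm2\delta$. The two models have the same functions $W(\cdot,x)-W(0,x)$, and their sets $\{F\le\delta\}$ are disjoint. The two laws of the algorithm's transcript must therefore be at total variation distance at least $1/2$.

The posteriors are Gaussian with mean $\theta-\beta$ and variance 1, so each draw contributes $8\delta^2$ to the Kullback–Leibler divergence. Pinsker's inequality gives $8\delta^2M\ge1/2$.

**A common construction for b) and c).** By discarding at most half of the coordinates, assume that $d$ is a power of two. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to 0 on $[0,1/2]$ and to 1 on $[1,\infty)$. Set

$$B(x):=c_0k^{-3}\prod_{l=1}^k\chi(8k|x_l|).$$

For a small universal $c_0>0$, the quantities $B$, $|\nabla B|$ and $\|\nabla^2B\|_{\rm op}$ are at most $1/10$. Under the standard Gaussian law $\gamma$, we have $\mathbb E_\gamma B\ge1/(Ck^3)$ and $\kappa:=\mathbb E_\gamma B^2\ge1/(Ck^6)$.

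Split the $2^k$ open orthants into $d$ equal groups, and let $j(x)$ be the group of $x$. Fix $\beta\in[\delta,1/2]$, and draw $s$ uniformly in $\{-1,1\}^d$. Give each orthant of group $j$ an independent sign of mean $\beta s_j$. Write $\varsigma(x)$ for the sign at $x$, and $\bar\varsigma_j$ for the average sign in group $j$. By Hoeffding's inequality and the assumption on $k$, with probability at least $0.99$,

$$s_j\bar\varsigma_j\ge\beta/2\quad\text{for all } j. \tag{21}$$

The two families of models are

$$W_{\rm b}=\tfrac12|x|^2+\tfrac12B(x)^2\big(\theta_{j(x)}-\varsigma(x)\big)^2,\qquad W_{\rm c}=\tfrac12|x|^2-\log\big(1+\theta\,\varsigma(x)B(x)\big),$$

on $O=(-2,2)^d$. They are smooth because $B$ vanishes near the coordinate hyperplanes, and they satisfy $\max_\Theta F\le1$.

A line call can be answered by reading at most $k+1$ signs. A draw can be simulated by rejection from $\gamma$, reading at most two signs on average. So if $n_j$ is the number of distinct signs read in group $j$, then $\sum_j\mathbb En_j\le(k+1)M$.

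By the chain rule, the Kullback–Leibler divergence between the transcripts given $s_j=1$ and given $s_j=-1$ is at most $C\beta^2\mathbb En_j$. Let $P$ be the fraction of coordinates with $s_j\hat\theta_j\le0$. The inequalities of Pinsker and Jensen give

$$\mathbb EP\ge\tfrac12-C\beta\sqrt{kM/d}. \tag{22}$$

**Part b).** We first check A2. Within an orthant, put $t=\theta_j-\varsigma$, so that $|t|\le3$. Along a direction $(\tau,e)$ in $(\theta_j,x)$, with primes denoting derivatives along $e$, the second derivative of $B^2t^2/2$ is

$$(B\tau+2tB')^2-3t^2B'^2+t^2BB''\ge-0.36|e|^2.$$

Hence $W_{\rm b}$ is jointly convex.

Set $\mathsf K(t):=\mathbb E_\gamma e^{-B^2t^2/2}$. This function is even, and $-\kappa\le\mathsf K''\le-\kappa/2$ on $[-2,2]$. Up to a constant factor, $e^{-f(\theta)}$ equals $d^{-1}\sum_j\Phi_j(\theta_j)$, where

$$\Phi_j(t):=\tfrac12(1+\bar\varsigma_j)\mathsf K(t-1)+\tfrac12(1-\bar\varsigma_j)\mathsf K(t+1)\le1.$$

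Each $\Phi_j$ is concave on $[-1,1]$, and $\Phi_j'(0)=\bar\varsigma_j|\mathsf K'(1)|$ with $|\mathsf K'(1)|\ge\kappa/2$. Therefore $\Phi_j(t)\le\Phi_j(0)$ whenever $t\bar\varsigma_j\le0$, while

$$\Phi_j(\bar\varsigma_j/2)\ge\Phi_j(0)+\kappa\bar\varsigma_j^2/8.$$

Under (21), this gives $F(\hat\theta)\ge\kappa\beta^2P/32$.

Choose $\beta^2=320\delta/\kappa$, which is admissible by the assumption on $\delta$. An algorithm that solves the class then has $\mathbb EP\le0.1+0.25+0.01$. So (22) gives $M\ge d/(Ck\beta^2)\ge d/(Ck^7\delta)$.

**Part c).** The bounds on $B$ show that $W_{\rm c}$ is convex in each of its two arguments. Moreover,

$$f(\theta)=-\log(1+\theta\,\bar\varsigma_1\,\mathbb E_\gamma B)+\text{const}$$

is convex. Choose $\beta=5\delta/\mathbb E_\gamma B$, which is again admissible. Under (21), an output with the wrong sign has $F\ge\log(1+5\delta/2)>\delta$. Thus $\mathbb EP\le0.26$, and (22) gives $M\ge1/(Ck\beta^2)\ge1/(Ck^7\delta^2)$. ∎

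## 6. REFERENCES

[1] G. Fort, L. Risser, Y. Atchadé, and E. Moulines, "Stochastic FISTA algorithms: so fast?," in *IEEE Statistical Signal Processing Workshop*, 2018.

[2] Y. Atchadé, G. Fort, and E. Moulines, "On perturbed proximal gradient algorithms," *J. Mach. Learn. Res.*, vol. 18, 2017.

[3] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, 1973.

[4] S. Dubuc, "Critères de convexité et inégalités intégrales," *Ann. Inst. Fourier*, vol. 27, 1977.

[5] L. Lovász and S. Vempala, "Fast algorithms for logconcave functions: sampling, rounding, integration and optimization," in *FOCS*, 2006.

[6] V. De Bortoli, A. Durmus, M. Pereyra, and A. F. Vidal, "Efficient stochastic optimisation by unadjusted Langevin Monte Carlo," *Stat. Comput.*, vol. 31, 2021.

[7] Y. Kook and S. Vempala, "Sampling and integration of logconcave functions by algorithmic diffusion," arXiv:2411.13462, 2024.

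[8] Ö. D. Akyildiz, F. R. Crucinio, M. Girolami, T. Johnston, and S. Sabanis, "Interacting particle Langevin algorithm for maximum marginal likelihood estimation," arXiv:2303.13429, 2023.

[9] R. Caprio, J. Kuntz, S. Power, and A. M. Johansen, "Error bounds for particle gradient descent, and extensions of the log-Sobolev and Talagrand inequalities," *J. Mach. Learn. Res.*, vol. 26, 2025.

[10] "Posterior connections: a geometric framework for maximum marginal likelihood estimation," arXiv:2612.07249, 2026.

[11] R. Caprio and A. M. Johansen, "Fast convergence of the Expectation Maximization algorithm under a logarithmic Sobolev inequality," arXiv:2407.17949, 2024.

[12] F. Kunstner, R. Kumar, and M. Schmidt, "Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent," in *AISTATS*, 2021.

[13] F. Bach and E. Moulines, "Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$," in *NIPS*, 2013.

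[14] R. Assaraf and M. Caffarel, "Zero-variance principle for Monte Carlo algorithms," *Phys. Rev. Lett.*, vol. 83, 1999.

[15] A. Mira, R. Solgi, and D. Imparato, "Zero variance Markov chain Monte Carlo for Bayesian estimators," *Stat. Comput.*, vol. 23, 2013.

[16] C. Liu, D. B. Rubin, and Y. N. Wu, "Parameter expansion to accelerate EM: the PX-EM algorithm," *Biometrika*, vol. 85, 1998.

[17] W. van Ackooij and R. Henrion, "Gradient formulae for nonlinear probabilistic constraints with Gaussian and Gaussian-like distributions," *SIAM J. Optim.*, vol. 24, 2014.

[18] S. M. Ermakov and V. G. Zolotukhin, "Polynomial approximations and the Monte-Carlo method," *Theory Probab. Appl.*, vol. 5, 1960.

[19] M. Dereziński, M. K. Warmuth, and D. Hsu, "Unbiased estimators for random design regression," *J. Mach. Learn. Res.*, vol. 23, 2022.

[20] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Math. Oper. Res.*, vol. 35, 2010.

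[21] A. Figalli, F. Maggi, and A. Pratelli, "A refined Brunn–Minkowski inequality for convex sets," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 26, 2009.

[22] D. Cordero-Erausquin, "Transport inequalities for log-concave measures, quantitative forms and applications," *Canad. J. Math.*, vol. 69, 2017 (arXiv:1504.06147).

[23] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

[24] C. Borell, "Convex measures on locally convex spaces," *Ark. Mat.*, vol. 12, 1974.

[25] S. G. Bobkov, "Isoperimetric and analytic inequalities for log-concave probability measures," *Ann. Probab.*, vol. 27, 1999.

[26] D. Cordero-Erausquin and A. Figalli, "Regularity of monotone transport maps between unbounded domains," *Discrete Contin. Dyn. Syst.*, vol. 39, 2019 (arXiv:1902.07621).

[27] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, vol. 22, 1994.

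[28] B. Grünbaum, "Partitions of mass-distributions and of convex bodies by hyperplanes," *Pacific J. Math.*, vol. 10, 1960.
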